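# Hearing the Shape of a Domain with Synchronized Fleming-Viot Particle Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronized Fleming-Viot system waits until $K$ of its $N$ particles are killed, then rebranches them on the survivors. We ask what the killing times reveal when the particles are Brownian motions killed outside a bounded domain and the initial law is unknown. We prove that their laws, along any sequence of systems with $K\to\infty$, determine a piecewise smooth planar domain up to congruence among such domains. Among Dirichlet regular domains, in any dimension, one system with $K\ge5$ suffices for a domain with simple spectrum whose eigenfunctions all have nonzero mean. If the genealogy is also recorded, one system with $K\le N-2$ determines every Dirichlet regular domain in dimensions two and three. In every dimension $d\ge6$, there are two noncongruent convex domains which, with uniform initial laws, no system can tell apart.

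## 1 Introduction

Take a bounded connected open set $D\subset\mathbb R^d$, $d\ge2$. Let $X$ be a standard Brownian motion with initial law $\eta_0$ on $D$, sent to a cemetery point $\partial$ at its exit time $\tau_\partial$. Functions on $D$ are extended by $0$ at $\partial$, and we write
$$p_t=\mathbb P(\tau_\partial>t),\qquad \gamma_t(\varphi)=\mathbb E[\varphi(X_t)].$$
Cérou, Guyader and Rousset [7] introduced the following approximation of these quantities. The case $K=1$ is the classical Fleming-Viot system [4, 6].

**Definition 1.1.** Fix $1\le K<N$ and put $M=N-K$. Start $N$ independent copies of $X$. Killed particles wait at $\partial$ until there are $K$ of them. At that instant, each of them independently picks a parent uniformly among the $M$ survivors and restarts from the position of this parent. The particles then move independently, and the cycle is repeated.

Let $\tau_1<\tau_2<\cdots$ be the branching times and $\mathcal B_t$ the number of them up to time $t$. The estimator of $p_t$ is
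$$p_t^N=\Big(1-\frac KN\Big)^{\mathcal B_t}\,\frac1N\sum_{i=1}^N\mathbf 1_D(X^i_t).$$
Its trajectory carries the same information as the sequence of killing times.

When $K/N\to1-\theta\in(0,1)$, it is shown in [7], under suitable assumptions, that $p_T^N$ is consistent and asymptotically normal, and that $\tau_j$ converges to the solution $t_j$ of $p_{t_j}=\theta^j$. So the limiting killing times only reflect the function $p$. This may be very little: if $\eta_0$ is the quasi-stationary distribution, then $p_t=e^{-\lambda t}$ and a single number remains.

This paper asks what is lost in the limit. **Does the law of the killing times, for finite populations, determine the domain?** We show that it does for piecewise smooth planar domains, if systems with arbitrarily large $K$ are available. The waiting rule is what makes the proof work. Between two branchings, $K$ lifetimes are read from one configuration, in which siblings share a starting point. Their correlations give the law of the random function $t\mapsto\mathbb P_x(\tau_\partial>t)$, where $x$ is the position of a survivor. We then prove that this law determines the domain.

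We know of no earlier inverse result of this kind for Fleming-Viot systems. The question is modelled on that of Kac [12], whose answer is negative for planar polygons [9]. For uniform $\eta_0$, the function $p$ is the normalized heat content. Its relation with the spectrum is studied in [2, 17], and it determines triangles among triangles [18]; see also [8]. Reconstruction of general domains is known from richer data, namely the heat semigroup up to order isomorphism [1], or the eigenvalues together with the interaction coefficients of all eigenfunctions [22]. Gross [11] reconstructs subsets of a torus from their trace along a Brownian path. Kratz and Langford [13] use exit times to locate a starting point in a known domain. In our problem the domain and the initial law are both unknown, and no position is ever observed.

Section 2 states the results, Section 3 proves them, and Section 4 contains three technical lemmas.

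## 2 Main results

### 2.1 Assumptions

We compare two pairs $(D,\eta_0)$ and $(D',\eta_0')$ in the same dimension. A prime always refers to the second pair, never to a derivative. The initial laws are arbitrary probability measures on the domains, and the horizon $T>0$ is fixed.

The branching times may accumulate in finite time [15]. In that case the system is stopped and $p^N$ is set to $0$. No assumption on this event is needed.

The first assumption is in force throughout. Some such condition is necessary, since removing a polar set from $D$ is invisible to the particles.

**Assumption A.** The domains are bounded, connected and open, and all their boundary points are regular for the Dirichlet problem.

The other two are used only where stated.

**Assumption B (piecewise smooth planar domain).** We have $d=2$, and the boundary is a finite union of disjoint Jordan curves, each made of finitely many regular $C^\infty$ closed arcs.

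**Assumption C.** The Dirichlet eigenvalues are simple and every eigenfunction has nonzero integral.

Assumption B implies Assumption A. Assumption C is generic among smooth domains in the sense of Baire [3]; see also [17].

### 2.2 Main results

Two domains are *congruent* if a Euclidean isometry maps one onto the other.

**Theorem 2.1.** *Let $D$ and $D'$ satisfy Assumption B. Suppose that, along some sequence of pairs $(N,K)$ with $K\to\infty$, the process $(p^N_t)_{t\le T}$ has the same law for $(D,\eta_0)$ and $(D',\eta_0')$. Then $D$ and $D'$ are congruent.*

This covers the regime $K/N\to1-\theta\in(0,1)$ of [7]. It requires no convexity, analyticity, simple connectedness or genericity. In particular, it separates the isospectral polygons of [9]. Only the first $2K-1$ killing times are used.

Under a spectral assumption, one system is enough in any dimension.

**Theorem 2.2.** *Let $D$ satisfy Assumption C. If $(p^N_t)_{t\le T}$ has the same law for $(D,\eta_0)$ and $(D',\eta_0')$ for one pair $(N,K)$ with $5\le K<N$, then $D$ and $D'$ are congruent.*

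Call *record* the list of the killing times up to $T$, with the label of each killed particle and of each chosen parent. This is everything the algorithm produces except the positions. Put
$$u_t(x)=\mathbb P_x(\tau_\partial>t).$$

**Theorem 2.3.** *Suppose that $d\in\{2,3\}$, or that the vectors $\nabla u_t(x)$, $t>0$, span $\mathbb R^d$ at some point $x\in D$. If the record has the same law for $(D,\eta_0)$ and $(D',\eta_0')$ for one pair $(N,K)$ with $1\le K\le N-2$, then $D$ and $D'$ are congruent.*

This applies to the classical system with three particles, and the boundaries need only satisfy Assumption A. A restriction on the dimension cannot be avoided.

**Theorem 2.4.** *For every $d\ge6$ there are two noncongruent, strictly convex domains with real analytic boundaries such that, with uniform initial laws, the record has the same law for all $N$, $K$ and $T$.*

Theorems 2.1 to 2.3 are uniqueness statements about laws, and we claim no stability estimate. We leave open whether one system suffices in Theorem 2.1. We also leave open the case $K=N-1$ of Theorem 2.3, and the general case of that theorem in dimensions four and five.

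## 3 Proofs

### 3.1 Overview

We use the following standard facts.

- The function $u$ solves $2\partial_tu=\Delta u$.
- Each $u_t$ is positive and real analytic on $D$, and tends to $0$ at $\partial D$.
- The map $t\mapsto u_t$ is real analytic from $(0,\infty)$ to $L^\infty(D)$, and $f_t:=-\partial_tu_t$ is positive.
- For $s>0$, the restriction of $\gamma_s$ to $D$ has a positive density $g_s$. The semigroup property and the bound on the heat kernel give $g_s\le C_s\,u_{s/2}$.

The central object is the *cooling curve* of a point,
$$\Psi(x)=(u_t(x))_{t\in\mathbb Q_{>0}}\in[0,1]^{\mathbb Q_{>0}}.$$
Fix a rational $s\in(0,T)$ and regard $\gamma_s$ as a measure on $D$. Theorems 2.1 and 2.2 are proved by first showing that the image measures agree:
$$\Psi_\#\gamma_s=\Psi'_\#\gamma'_s.\tag{3.1}$$
Call $y\in D'$ a *match* of $x\in D$ if $\Psi'(y)=\Psi(x)$. Under (3.1), almost every $x$ has a match, because $\Psi'(D')$ is $\sigma$-compact and has full measure. Lemma 4.1 turns these matches into a local analytic diffeomorphism. The geometric work is to prove that it is an isometry.

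A quantity is called *known* if the hypothesis forces it to be the same for both pairs.

### 3.2 Moments of the cooling curve

**Proposition 3.1.** *Suppose that $(p^N_t)_{t\le T}$ has the same law for both pairs. Then $p=p'$ and, for $1\le n\le K-1$ and all $a_1,\dots,a_n>0$,*
$$\gamma_s(u_{a_1}\cdots u_{a_n})=\gamma_s'(u'_{a_1}\cdots u'_{a_n}).$$

*Proof.* The probability of no killing before $t$ is $(p_t)^N$. So $p$ is known on $[0,T]$, hence everywhere by analyticity.

The time $\tau_1$ has a positive density. Given $\tau_1=s$, the survivors are i.i.d. with law $\mu=\gamma_s/p_s$. Let $Z_1,\dots,Z_N$ be the positions just after the branching. A survivor together with its copies is called a family.

Take $0<a_1<b_1<\dots<a_n<b_n<t<T-s$. Consider the event that one killing occurs in each interval $s+(a_j,b_j]$ and no other killing occurs in $(s,s+t]$. Since $n<K$, it involves no new branching. Its probability given $\tau_1=s$ is therefore
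$$\mathbb E\sum_{i_1,\dots,i_n\ \mathrm{distinct}}\ \prod_{j=1}^n(u_{a_j}-u_{b_j})(Z_{i_j})\prod_{i\notin\{i_1,\dots,i_n\}}u_t(Z_i).$$
This expression is continuous in $s$, so it is known at our fixed $s$. It is real analytic in $(a,b,t)\in(0,\infty)^{2n+1}$ and known on a nonempty open set, so it is known everywhere. Letting $b_j\to\infty$ and $t\to0$, we know
$$\mathbb E\sum_{i_1,\dots,i_n\ \mathrm{distinct}}\ \prod_{j=1}^nu_{a_j}(Z_{i_j})=\sum_\pi c_\pi\prod_{B\in\pi}\mu\Big(\prod_{j\in B}u_{a_j}\Big).$$
Here $\pi$ ranges over the partitions of $\{1,\dots,n\}$, and $c_\pi$ is the mean number of tuples whose partition into families is $\pi$. The coefficients depend only on $N$, $K$ and $\pi$. The coefficient of the one-block partition is positive, since a family can have $K+1$ members. Induction on $n$ concludes the proof. $\square$

### 3.3 From local to global

**Lemma 3.2.** *Let $\Theta$ be a Euclidean isometry such that $u_1'\circ\Theta=u_1$ on a nonempty open subset of $D\cap\Theta^{-1}D'$. Then $\Theta D=D'$. Consequently, if a Euclidean Killing field annihilates $u_1$ on a nonempty open set, its flow preserves $D$.*

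*Proof.* We may assume that $\Theta$ is the identity. By analyticity, $u_1=u_1'$ on a component $\Omega$ of $D\cap D'$. If $\Omega\ne D$, there is a point $z\in D\cap\partial\Omega$, and necessarily $z\in\partial D'$. Approaching $z$ from $\Omega$ gives $u_1(z)=0$, which is false. So $\Omega=D$, and likewise $\Omega=D'$. For the last assertion, apply this with $D'=D$ to the flow at small times. $\square$

Write $j_xh=(\nabla h(x),\nabla^2h(x))$ and let $\mathcal J_x$ be the span of the $j_xu_t$, $t>0$. We say that $D$ has *full jets* if, for some $x$, the space $\mathcal J_x$ consists of all pairs of a vector and a symmetric matrix. Equivalently, no nonzero operator
$$P=\sum_{i,j}a_{ij}\partial_i\partial_j+\sum_ib_i\partial_i,\qquad a_{ij}=a_{ji},\tag{3.2}$$
satisfies $Pu_t(x)=0$ for all $t$. By analyticity, this then holds at almost every $x$.

**Lemma 3.3.** *If $D$ has full jets and (3.1) holds, then $D$ and $D'$ are congruent.*

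*Proof.* Lemma 4.1 gives a diffeomorphism $\psi$ on a ball $U\subset D$ with $u_t'\circ\psi=u_t$ for rational $t$, hence for all $t$. The operator
$$h\mapsto\Delta h-\big(\Delta(h\circ\psi^{-1})\big)\circ\psi$$
has the form (3.2) at each point of $U$. It annihilates every $u_t$, by the two heat equations. So it vanishes almost everywhere on $U$, hence everywhere. The vanishing of its principal part says that the Jacobian matrix of $\psi$ is orthogonal. Thus $\psi$ is the restriction of a Euclidean isometry, and Lemma 3.2 applies. $\square$

**Proof of Theorem 2.2.** Let $H$ be the span of the $u_t$. Under Assumption C, the expansion of $u_t$ contains every eigenfunction, each with its own exponential rate. Hence $H$ is dense in $L^2(D)$, and so in $L^2(\gamma_s)$.

By Proposition 3.1, the moments of order at most four agree. The second moments show that $u_t\mapsto u_t'$ extends to a linear isometry $S:L^2(\gamma_s)\to L^2(\gamma_s')$. Letting $t\to0$ gives $S1=1$.

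Let $g,h\in H$. The third moments give $\langle Sg\,Sh,Sq\rangle=\langle gh,q\rangle$ for $q\in H$, hence for all $q\in L^2(\gamma_s)$. The fourth moments give $\|Sg\,Sh\|=\|gh\|$. Taking $q=gh$, we get $\|Sg\,Sh-S(gh)\|=0$.

Since $g$ and $Sg$ are bounded, the identity $S(gh)=Sg\,Sh$ extends to all $h\in L^2(\gamma_s)$. Therefore $S(u_{a_1}\cdots u_{a_n})=u'_{a_1}\cdots u'_{a_n}$ for every $n$. All the moments agree, and (3.1) follows from the Stone-Weierstrass theorem.

Finally, an operator (3.2) which annihilates all $u_t$ at $x$ annihilates every eigenfunction at $x$. The eigenfunction expansion of a function in $C_c^\infty(D)$ converges in $C^2_{\rm loc}$, so the operator is zero. Lemma 3.3 applies. $\square$

### 3.4 Planar domains

In this subsection both domains satisfy Assumption B. Put $r(x)=\operatorname{dist}(x,\partial D)$, and call *corners* the endpoints of the boundary arcs.

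Near any other boundary point $z$ we use normal coordinates $(\ell,r)$, where $\ell$ is arc length. The metric is
$$dr^2+J^2d\ell^2,\qquad J=1-r\kappa(\ell),$$
with $\kappa$ the signed curvature. Choose $\varepsilon=\varepsilon(z)$ so that these coordinates are valid on the closure of $D\cap B(z,\varepsilon)$. The points of $D\cap B(z,\varepsilon/3)$ are called *good*. Let $G$ be the open set of all good points.

The Laplace transform
$$v_k(x)=\mathbb E_x\big[e^{-k^2\tau_\partial/2}\big]=1-\frac{k^2}2\int_0^\infty e^{-k^2t/2}u_t(x)\,dt$$
is a function of $\Psi(x)$. Lemma 4.2 shows that its behaviour as $k\to\infty$ reveals $r(x)$. At a good point it also reveals $\kappa$ and a quantity $b$ satisfying
$$8J^4\,\partial_rb=\kappa^2J^2+2rJ\kappa_{\ell\ell}+5r^2\kappa_\ell^2.\tag{3.3}$$

**Lemma 3.4.** *If (3.1) holds and some arc of $\partial D$ has nonconstant curvature, then $D$ and $D'$ are congruent.*

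*Proof.* Choose an interval $I$, compactly contained in this arc, on whose closure $\kappa_\ell\neq0$. For small $\delta$, the collar $E_\delta=\{\ell\in I,\ 0<r<\delta\}$ consists of good points.

*(i) The $\nabla u_t$ span $\mathbb R^2$ at some point.* The map $\Psi$ is injective on $E_\delta$, since it determines $(r,\kappa)$. If the gradients were everywhere collinear, all the $u_t$ would be constant along a regular piece of level curve of $u_1$ in $E_\delta$. This contradicts injectivity.

*(ii) For small $\delta$, a subset of $E_\delta$ of positive measure has matches in $G'$.* The area of $\{r'<\delta\}\setminus G'$ is $o(\delta)$. Indeed, remove from $\partial D'$ the points within arc length $\zeta$ of a corner. What remains is compact, so its $\delta$-neighbourhood in $D'$ lies in $G'$ for small $\delta$. The $\delta$-neighbourhood of the removed part has area $O(\zeta\delta+\delta^2)$, and $\zeta$ is arbitrary.

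Near $I$, Hopf's lemma gives $g_s\ge c\,r$, and the exterior disc condition gives $u_{s/2}\le Cr$. Suppose that (ii) fails, and put $B=\Psi(E_\delta)\setminus\Psi'(G')$. Almost every $x\in E_\delta$ has $\Psi(x)\in B$. Every $y$ with $\Psi'(y)\in B$ lies in $\{r'<\delta\}\setminus G'$. Since $u_{s/2}$ is a coordinate of $\Psi$, (3.1) yields
$$c\,\delta\le\int_{E_\delta}\frac{g_s}{u_{s/2}}\le\int_{\{r'<\delta\}\setminus G'}\frac{g'_s}{u'_{s/2}}=o(\delta).$$
This is impossible for small $\delta$.

*(iii) Conclusion.* By (i), (ii) and Lemma 4.1, there is a diffeomorphism $\psi$ from an open subset of $E_\delta$ into $G'$ with $\Psi'\circ\psi=\Psi$. It preserves $r$, $\kappa$ and $b$. On a small coordinate rectangle, write
$$\psi(\ell,r)=(\sigma(\ell,r),r),\qquad \kappa'(\sigma(\ell,r))=\kappa(\ell).$$
Differentiating in $\ell$ shows that $\kappa'_\sigma\ne0$. Differentiating in $r$ then shows that $\sigma$ does not depend on $r$.

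So $\psi$ also preserves $\partial_rb$, and (3.3) gives, for all $r$ in an interval,
$$2(1-r\kappa)(\kappa_{\ell\ell}-\kappa'_{\sigma\sigma})+5r\big(\kappa_\ell^2-(\kappa'_\sigma)^2\big)=0.$$
This polynomial in $r$ vanishes identically, so $\kappa_\ell^2=(\kappa'_\sigma)^2$. Since $\kappa_\ell=\kappa'_\sigma\sigma_\ell\neq0$, we get $\sigma_\ell^2=1$. Hence $\psi$ preserves the metric $dr^2+J^2d\ell^2$, and Lemma 3.2 applies. $\square$

Along an arc of constant curvature, the expansion of $v_k$ is the same at all points. We then compare two different arcs, using analyticity inside $D$.

**Lemma 3.5.** *Suppose that $\partial D$ contains two arcs of constant curvature which lie neither on concentric circles nor on parallel lines. Then $D$ has full jets.*

*Proof.* For $i=1,2$, let $\rho_i$ be the squared distance to the centre of the $i$-th arc or, if this arc is a segment, an affine function defining its line. Near the arc, $\rho_i$ is a function of $r$. By Lemma 4.2(iii), $j_x\rho_i$ and $j_x\rho_i^2$ belong to $\mathcal J_x$ for all $x$ in a nonempty open set.

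Let $m=\max_x\dim\mathcal J_x$. It is attained on a dense open set $O\subset D$. Let $q$ be one of $\rho_1,\rho_1^2,\rho_2,\rho_2^2$. The minors of size $m+1$ of $(j_xq,j_xu_{a_1},\dots,j_xu_{a_m})$ are analytic and vanish on a nonempty open set, hence on $D$. Thus all four jets $j_xq$ belong to $\mathcal J_x$ for every $x\in O$.

The zero set of $d\rho_1\wedge d\rho_2$ is empty or a line, and it meets the first arc in at most two points. So $(\rho_1,\rho_2)$ are coordinates near some interior point of that arc. Take a small coordinate rectangle in $D$ with one side on the arc. In this rectangle, the four jets span the four-dimensional kernel of $\partial_{\rho_1}\partial_{\rho_2}$.

If $m\le4$, then $\partial_{\rho_1}\partial_{\rho_2}u_t=0$ on the rectangle, so $u_t=A_t(\rho_1)+B_t(\rho_2)$. Since $u_t$ vanishes on the arc, $B_t$ is constant. Then $\dim\mathcal J_x\le2$ on the rectangle, a contradiction. Hence $m=5$. $\square$

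**Proof of Theorem 2.1.** Since $K\to\infty$, Proposition 3.1 gives the equality of all moments, hence (3.1). If either domain has an arc of nonconstant curvature, apply Lemma 3.4. If either has two arcs as in Lemma 3.5, apply Lemma 3.3.

In the remaining case, the arcs of each domain all lie on concentric circles or all lie on parallel lines. As the boundary consists of Jordan curves, each domain is a disc or a concentric annulus. All points near the boundary are then good, and almost all of them have a match with the same $r$ and $\kappa$. So the two boundaries have the same set of signed curvatures. This set is $\{1/R\}$ for a disc of radius $R$, and $\{1/R,-1/R_0\}$ for an annulus with radii $R_0<R$. It determines the domain. $\square$

### 3.5 Reading the genealogy

**Proposition 3.6.** *If $M\ge2$, the law of the record determines the law of the process $(\Psi(X_t))_{0<t<T}$.*

*Proof.* As before, $p$ is known. For $n\ge0$ define the positive continuous function
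$$W_n=\mathbb E\Big[\mathbf 1_{\{\tau_\partial>T_{n+1}\}}\prod_{j=1}^n\prod_{i=1}^Kf_{a_{j,i}}(X_{T_j})\Big],$$
where $0<T_1<\dots<T_{n+1}<T$ and $0<a_{j,1}<\dots<a_{j,K}$. The parameters are called *free* if $T_j+a_{j,K}<T_{j+1}$ for all $j\le n$. They are called *tied* if this holds for $j<n$, with equality for $j=n$.

Consider the following history of the first $m$ cycles. In each cycle, the particles $M+1,\dots,N$ are killed in this order. At $\tau_j$, for $j<m$, they all choose parent $1$ if $j$ is odd and parent $2$ if $j$ is even. The particles $1,\dots,M$ are never killed, and they move independently.

Conditioning on the paths of these $M$ particles, we see that the density of the killing times on this event is the product of:

- the densities $-\partial_tp$ at the first $K$ killing times, the factor $M^{-K(m-1)}$, and $(p_{\tau_m})^{M-2}$, all known and positive;
- a function $W$ for particle $1$, whose $T_j$ are the odd branching times before $\tau_m$;
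- a function $W$ for particle $2$, whose $T_j$ are the even ones.

In the last two factors, the $a_{j,i}$ are the lifetimes of the children and the final time is $\tau_m$.

For $m=2n$, these factors are $W_n$ with tied parameters and $W_{n-1}$ with free ones. For $m=2n+1$, they are $W_n$ with free parameters and $W_n$ with tied ones. In both cases the parameters of particle $1$ can be prescribed arbitrarily within their class. Starting from $W_0=p$ and dividing successively, we find that every $W_n$ is known for tied and for free parameters.

Fix the $T_j$. By analyticity, $W_n$ is known for all $a_{j,i}>0$. Integrate $a_{j,1}$ over $(a_j,\infty)$ and the other $a_{j,i}$ over $(0,\infty)$, then let $T_{n+1}\downarrow T_n$. This shows that $\mathbb E\prod_ju_{a_j}(X_{T_j})$ is known. By continuity the $T_j$ may coincide. So all mixed moments of the bounded process $\Psi(X)$ are known. $\square$

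Let $\mathcal A$ be the countable family of expressions generated from the $u_t$, $t\in\mathbb Q_{>0}$, by the operation $(g,h)\mapsto\nabla g\cdot\nabla h$. Each expression defines an analytic function $h$ on $D$ and an analytic function $h'$ on $D'$. Let $m$ be the maximal dimension of the span of the $\nabla h(x)$, $h\in\mathcal A$. Let $m_0\le m$ be the same quantity for the $u_t$ alone. Both maxima are attained almost everywhere, and $m_0\ge1$.

**Lemma 3.7.** *Suppose that $m<d\le3$. Then $m_0=m$. If $m=1$, then $D$ is invariant under all rotations about a point. If $m=2$, then $D$ is invariant under the rotations about an axis.*

*Proof.* Suppose first that $m_0=1$. On a small open set, $h=u_1$ has no critical point and $u_t=\phi_t(h)$ for all $t$. By the heat equation, every $\Delta u_t$, and in particular $\Delta h$, is a function of $h$.

Some $\phi_t$ is not affine. Otherwise, analyticity and the boundary condition would make each $u_t$ a multiple of $h$ on $D$, and letting $t\to0$ would make $h$ constant. The identity
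$$\Delta u_t=(\partial_h^2\phi_t)\,|\nabla h|^2+(\partial_h\phi_t)\,\Delta h$$
then shows that $|\nabla h|$ is a function of $h$ on a smaller open set.

So $h$ is isoparametric. For $d\le3$, its level sets are pieces of parallel hyperplanes, coaxial circular cylinders or concentric spheres; see [14] for $d=3$, the case $d=2$ being elementary. In the first two cases, Lemma 3.2 would make the bounded set $D$ translation invariant. In the third it makes $D$ invariant under all rotations about a point, and then $m=1$.

The remaining case is $m_0=m=2$ and $d=3$. Choose two of the $u_t$, say $h_1$ and $h_2$, with independent gradients on a small open set. Locally, every $u_t$, every $\Delta h_i$ and every $\nabla h_i\cdot\nabla h_j$ is a function of $(h_1,h_2)$. By Lemma 4.3, a nonzero Killing field annihilates $u_1$ on an open set. Its flow preserves the bounded set $D$, so it consists of the rotations about an axis. $\square$

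**Proof of Theorem 2.3.** By Proposition 3.6, the processes $\Psi(X)$ and $\Psi'(X')$ have the same law. The killing time is the first zero of $u_1(X)$. Before this time, the covariation of $g(X)$ and $h(X)$ has the continuous derivative $(\nabla g\cdot\nabla h)(X)$. Covariations are limits in probability of functionals of the paths. By induction on the expressions, the family $(h)_{h\in\mathcal A}$ has the same law under $\gamma_s$ as $(h')_{h\in\mathcal A}$ under $\gamma_s'$. Since $m$ is the almost sure rank of the Gram matrix of the gradients, $m=m'$.

If $m=d$, Lemma 4.1 gives a local diffeomorphism $\psi$ with $h'\circ\psi=h$ for all $h\in\mathcal A$. It preserves the Gram matrix of a spanning family of gradients, so it is an isometry. Lemma 3.2 concludes.

If $m<d$, then $d\le3$ and Lemma 3.7 applies to both domains. Let $\rho$ be the distance to the centre or to the axis, and $z$ the coordinate along the axis. Let $\Sigma\subset\mathbb R^m$ be the set of values of $\rho$, or of $(\rho,z)$, taken on $D\cap\{\rho>0\}$. The functions in $\mathcal A$ descend to $\Sigma$, with the same scalar products of gradients. The previous argument gives a local isometry $\psi$ from $\Sigma$ to $\Sigma'$ with $u_t'\circ\psi=u_t$ for all $t$.

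On invariant functions,
$$\Delta=\Delta_\Sigma+(d-m)\rho^{-1}\partial_\rho.$$
The map $\psi$ preserves $\Delta u_t$ by the heat equation, and $\Delta_\Sigma u_t$ because it is an isometry. Since $m_0=m$, it sends the vector field $\rho^{-1}\partial_\rho$ to the corresponding field on $\Sigma'$. Comparing lengths, it preserves $\rho$. Thus $\psi$ is the identity if $m=1$, and has the form $(\rho,z)\mapsto(\rho,\pm z+c)$ if $m=2$. It lifts to a Euclidean isometry, and Lemma 3.2 concludes. $\square$

### 3.6 Proof of Theorem 2.4

We use Cartan's isoparametric quartic [5]. For other connections between isoparametric geometry and heat flow, see [20]. Write a point of $\mathbb R^d$ as $(x,y,w)\in\mathbb R^3\times\mathbb R^3\times\mathbb R^{d-6}$ and put
$$R=|x|^2+|y|^2,\qquad F=R^2-8|x\times y|^2,\qquad D_\pm=\{(R+|w|^2)^2\pm\epsilon F<1\}.$$
For small $\epsilon>0$, both domains are strictly convex with real analytic boundaries. The range of $(R,F)$ is $\{R\ge0,\ |F|\le R^2\}$.

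*The records have the same law.* The polynomial $Q=|x\times y|^2$ satisfies $\Delta Q=4R$ and $|\nabla Q|^2=4RQ$. It follows that
$$\Delta R=12,\quad|\nabla R|^2=4R,\quad\Delta F=0,\quad\nabla R\cdot\nabla F=8F,\quad|\nabla F|^2=16R^3.$$
So $\frac12\Delta$ acts on polynomials in $(R,F)$ as
$$6\,\partial_R+2R\,\partial_R^2+8F\,\partial_R\partial_F+8R^3\,\partial_F^2.$$
This operator commutes with $F\mapsto-F$.

Let $B$ be a Brownian motion without killing. On polynomials, the heat semigroup is given by its terminating exponential series. Hence the moments of $(R,\pm F)(B_t)$ depend only on $(R,\pm F)(B_0)$, through the same functions for both signs.

These moments determine the law. Indeed, $R(B_t)$ has an exponential moment, so the functions $\xi\mapsto\mathbb E[(F^ne^{i\xi R})(B_t)]$ are analytic in a strip and are determined. They give the law of $R$ and the conditional moments of $F$ given $R$. The conditional law of $F$ has compact support, so it is determined as well.

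Put $\pi_\pm=(R,\pm F,w)$. We have shown that $\pi_+(B)$ and $\pi_-(B)$ are Markov processes with the same transition function. Starting from the origin, we see that $\pi_+$ and $\pi_-$ have the same image of the standard Gaussian measure. The Gaussian density is a function of $R+|w|^2$, so they also have the same image of Lebesgue measure.

The domains $D_\pm$ are the preimages under $\pi_\pm$ of one set. Thus the two killed processes, started uniformly, have projections with the same initial law and the same transition function. The projected particle systems are the Fleming-Viot systems of this common process, and their records have the same law.

*The domains are not congruent.* Both are symmetric about the origin. A congruence would therefore be an orthogonal map $O$, and $F\circ O=-F$ by homogeneity. Since $|\nabla F|^2=16R^3$, the map $O$ preserves $R$, hence the subspace $\{w=0\}$. Within this subspace it would send $\{F=R^2\}$ onto $\{F=-R^2\}$.

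The first cone contains the three-dimensional space $\{y=0\}$. The second is $\{|x|=|y|,\ x\cdot y=0\}$. A three-dimensional subspace of it would be the graph of a $3\times3$ matrix that is both orthogonal and skew-symmetric. No such matrix exists. $\square$

## 4 Supplementary material

### 4.1 Analytic matching

**Lemma 4.1.** *Let $(h)$ and $(h')$ be countable families of real analytic functions, with the same index set, on connected open sets $O,O'\subset\mathbb R^m$. Assume that the $\nabla h$ span $\mathbb R^m$ at some point. Let $E\subset O$ and $E'\subset O'$ be open. Suppose that, for each $x$ in a subset of $E$ of positive measure, some $y\in E'$ satisfies $h'(y)=h(x)$ for all $h$. Then there is an analytic diffeomorphism $\psi$ from a ball in $E$ onto an open subset of $E'$ such that $h'\circ\psi=h$ for all $h$.*

*Proof.* Choose $\mathbf h=(h_1,\dots,h_m)$ whose Jacobian is not identically zero. It is a local diffeomorphism outside a null set, so preimages of null sets are null. By Sard's theorem, the critical values of $\mathbf h'$ form a null set. Hence a positive measure set of regular points of $\mathbf h$ in $E$ is matched to regular points of $\mathbf h'$ in $E'$.

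Cover the latter by countably many open sets $V\subset E'$ on which $\mathbf h'$ is a diffeomorphism. There are then one such $V$ and a ball $U\subset E$ with the following properties: $\psi=(\mathbf h'|_V)^{-1}\circ\mathbf h$ is a diffeomorphism on $U$, and $\psi(x)$ matches $x$ on a subset of $U$ of positive measure. Each analytic function $h'\circ\psi-h$ vanishes on this subset, hence on $U$. $\square$

### 4.2 Expansion near the boundary

Part (i) below is Varadhan's formula [21], and part (ii) is a standard boundary layer expansion. Magnanini and Sakaguchi [16] used the same Laplace transform to extract curvature from temperature. We give a proof for completeness.

**Lemma 4.2.** *Under Assumption B, the following hold.*

*(i) For every $x\in D$, $-k^{-1}\log v_k(x)\to r(x)$ as $k\to\infty$.*

*(ii) At a good point, $v_k=e^{-kr}J^{-1/2}\big(1+b/k+O(k^{-2})\big)$, where $b$ solves (3.3) with $b=0$ at $r=0$.*

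*(iii) Let $x\in D\cap B(z,\varepsilon/3)$, and suppose that $\kappa$ is constant on $\partial D\cap B(z,\varepsilon)$. An operator (3.2) which annihilates all $u_t$ at $x$ annihilates every smooth function of $r$ at $x$.*

*Proof.* We have $\Delta v_k=k^2v_k$ in $D$ and $v_k=1$ on $\partial D$. Let $\mathsf I_0$ and $\mathsf K_0$ be the modified Bessel functions.

(i) The maximum principle gives $v_k(x)\le1/\mathsf I_0(kr(x))$. For every disc $B(c,\zeta)$ disjoint from $D$, it also gives $v_k(x)\ge\mathsf K_0(k|x-c|)/\mathsf K_0(k\zeta)$. Such discs exist arbitrarily close to any boundary point, and the claim follows.

(ii) In normal coordinates,
$$\Delta=\partial_r^2-\frac\kappa J\partial_r+\frac1J\partial_\ell\Big(\frac1J\partial_\ell\Big).$$
The function $a=J^{-1/2}$ satisfies $2\partial_ra+a\Delta r=0$ and
$$\frac{\Delta a}a=\frac{\kappa^2}{4J^2}+\frac{r\kappa_{\ell\ell}}{2J^3}+\frac{5r^2\kappa_\ell^2}{4J^4}.$$
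So (3.3) reads $2a\,\partial_rb=\Delta a$. The function $V=e^{-kr}a(1+b/k)$ equals $1$ on the arc and satisfies
$$(\Delta-k^2)V=k^{-1}e^{-kr}\Delta(ab).$$

We use two barriers on $D\cap B(z,\varepsilon)$. With $A=1+\sup|\Delta r|$ and $k\ge A$,
$$(k^2-\Delta)e^{-(k-A)r}\ge k\,e^{-(k-A)r}.$$
The function $\omega_k(x)=\mathsf I_0(k|x-z|)/\mathsf I_0(k\varepsilon)$ solves $\Delta\omega_k=k^2\omega_k$ and equals $1$ on $\partial B(z,\varepsilon)$. The maximum principle gives
$$|v_k-V|\le Ck^{-2}e^{-(k-A)r}+C\omega_k.$$
On $B(z,\varepsilon/3)$ we have $\omega_k\le Ce^{-k\varepsilon/2}$ and $r<\varepsilon/3$. This proves (ii).

(iii) Let $V_k(r)$ be the exact solution of $\Delta V=k^2V$ with $V_k(0)=1$, given by
$$e^{-kr},\qquad \frac{\mathsf I_0(k(R-r))}{\mathsf I_0(kR)},\qquad\text{or}\qquad\frac{\mathsf K_0(k(R+r))}{\mathsf K_0(kR)},$$
according as $\kappa=0$, $1/R$ or $-1/R$. Then $|v_k-V_k|\le\omega_k$. By interior estimates, the first two derivatives of $v_k-V_k$ at $x$ are $O(k^2e^{-k\varepsilon/2})=o(e^{-kr})$.

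The space derivatives of $u_t$ at $x$ are bounded uniformly in $t$. So an operator $P$ annihilating all $u_t$ at $x$ also annihilates $v_k$ at $x$. On functions of $r$, it acts at $x$ as $\alpha\partial_r^2+\beta\partial_r$ for two constants $\alpha$ and $\beta$. Thus
$$\alpha\,\partial_r^2V_k+\beta\,\partial_rV_k=o(e^{-kr}).$$
Since $\partial_r^nV_k\sim(-k)^ne^{-kr}J^{-1/2}$ for $n=1,2$, we get $\alpha=0$ and then $\beta=0$. $\square$

### 4.3 A Killing field

The last lemma is a local statement of the type proved by Gromoll and Grove [10].

**Lemma 4.3.** *Let $\pi=(h_1,h_2)$ be a smooth submersion on an open subset of $\mathbb R^3$. Suppose that the $\nabla h_i\cdot\nabla h_j$ and the $\Delta h_i$ are functions of $\pi$. Then, locally, a nonzero Euclidean Killing field is tangent to the fibres of $\pi$.*

*Proof.* The inverse Gram matrix defines a metric $g_B$ on the base for which $\pi$ is a Riemannian submersion. Let $\xi$ be a unit field tangent to the fibres, $\alpha$ its dual form, and $\beta=\iota_\xi d\alpha$ the dual form of $\nabla_\xi\xi$. For a function $\varphi$ on the base,
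$$\Delta(\varphi\circ\pi)=(\Delta_B\varphi)\circ\pi-\beta\big(\nabla(\varphi\circ\pi)\big).$$
Applying this to the two coordinates shows that $\beta$ is pulled back from the base. Write
$$d\alpha=\alpha\wedge\beta+2\omega\,\pi^*\mathrm{vol}_B.$$
Since $\mathbb R^3$ is flat, O'Neill's formula [19] says that the Gauss curvature of the base is $3\omega^2$. So $\omega$ is constant along the fibres.

Differentiating the last display now gives $\alpha\wedge d\beta=0$, hence $d\beta=0$. Locally $\beta=-d\log q$, with $q$ a positive function of $\pi$. The field $Z=q\xi$ satisfies $\mathcal L_Z\alpha=dq+q\beta=0$. It is tangent to the fibres, so it also preserves $\pi^*g_B$. Therefore it preserves the Euclidean metric $\alpha^2+\pi^*g_B$. $\square$
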